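\documentclass[pra,notitlepage]{revtex4}

\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{rem}[definition]{Remark}
\newtheorem{cor}[definition]{Corollary}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\Box$\end{trivlist}}

\def\hil{{\mathcal H}}
\def\kil{{\mathcal K}}
\def\B{{\mathcal B}}
\def\St{{\mathcal S}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\ep{\varepsilon}
\def\bN{\mathbb{N}}
\def\bC{\mathbb{C}}
\def\bR{\mathbb{R}}
\def\DU{D^{\mathrm{Um}}}
\def\DL{D^{\mathrm{b},\mathrm{Um}}}
\def\DS{D^{\mathrm{b},\mathrm{Um},\#_0}}
\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\inner}[2]{\langle #1 , #2\rangle}
\newcommand{\diad}[2]{|#1\rangle\langle #2|}
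\newcommand{\pr}[1]{\diad{#1}{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\logn}{\widehat\log}

\begin{document}

\title{A characterization of the log-Euclidean multivariate R\'enyi divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Infinitely many quantum R\'enyi divergences of two states are additive, satisfy the data processing inequality, and tend to the Umegaki relative entropy at order one. We show that this freedom disappears in the multivariate theory. We consider finite-dimensional quantum extensions of the multivariate R\'enyi divergence, defined for all probability weights on finite sets, that are additive, monotone under CPTP maps, and depend only on the distribution of the input operators, not on their labels.

If such a family yields the Umegaki relative entropy at order one for a single non-commuting pair of invertible states, then it equals the log-Euclidean (minimal barycentric) R\'enyi divergence on all invertible inputs. The same holds if the family is instead assumed to be concave in the weights, as every family defined by a barycentric formula is, whatever its cost functions. For families defined also on singular inputs, the order one condition at one non-commuting pair of a pure and an invertible state gives equality everywhere. No continuity is assumed. We also prove a quantitative version for an individual additive and monotone R\'enyi divergence with sufficiently small weights.
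\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $P$ be a probability distribution on a finite set $\X$. The $P$-weighted R\'enyi divergence of a collection $W=(W_x)_{x\in\X}$ of non-negative functions on a finite set is
\begin{align}\label{eq:classical}
D_P^{\mathrm{cl}}(W):=-\log\sum_{i}\prod_{x\in\supp P}W_x(i)^{P(x)}.
\end{align}
It appears in the error exponent of state exclusion \cite{MNW} and in the large-sample comparison of statistical experiments \cite{FFHT}. One would like to know what its quantum counterpart should be.

The basic requirements are additivity under tensor products and monotonicity under completely positive trace-preserving (CPTP) maps. We call a quantum extension $D_P$ of \eqref{eq:classical} with these two properties \emph{admissible}. For two states, the usual normalization is
\begin{align*}
D_{\alpha}(\rho\|\sigma):=\frac{1}{1-\alpha}D_{(\alpha,1-\alpha)}(\rho,\sigma),\qquad\alpha\in(0,1).
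\end{align*}
The Petz-type \cite{Petz}, the sandwiched \cite{MDSFT,WWY} and the $(\alpha,z)$-divergences \cite{AD} are admissible in suitable parameter ranges, and they tend to the Umegaki relative entropy $\DU$ as $\alpha\nearrow1$. Following a general integral representation by Haapasalo \cite{Haapasalo}, Roy \cite{Roy} has classified all admissible divergences of two invertible states. At each order $\alpha\in(0,1)$ they form an infinite-dimensional simplex.

For more than two states, the best understood candidate is the \emph{log-Euclidean}, or \emph{minimal barycentric}, R\'enyi divergence \cite{MBV}. On invertible inputs it is
\begin{align}\label{eq:LE}
\DL_P(W):=\min_{\omega}\sum_{x\in\X}P(x)\DU(\omega\|W_x)=-\log\Tr\exp\Big(\sum_{x\in\X}P(x)\log W_x\Big),
\end{align}
where $\omega$ runs over all states. It bounds the error exponent of quantum state exclusion \cite{JMMW}, and it gives the zero-rate error exponent of classical-quantum channels under activated non-signalling assistance \cite{umlaut}. Its bivariate version, however, is neither the Petz-type nor the sandwiched divergence, and other multivariate constructions have been explored \cite{MBV,NMW}. Mosonyi \cite{Mosonyi} showed that one of these gives no new additive examples on invertible inputs. If $\DU$ in \eqref{eq:LE} is replaced by other monotone relative entropies, then regularization leads back to \eqref{eq:LE}.

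In this paper we show that \eqref{eq:LE} is singled out among all possible constructions. We use one more property of \eqref{eq:classical}, namely that it depends only on the distribution of the random function $W_x$, $x\sim P$. A family $D=(D_P)$, indexed by all probability distributions on finite sets, will be called \emph{consistent} if
\begin{align}\label{eq:consistent}
D_P(W\circ f)=D_{P\circ f^{-1}}(W)
\end{align}
for every map $f:\Y\to\X$ between finite sets, every probability distribution $P$ on $\Y$, and every input $W=(W_x)_{x\in\X}$. That is, labels may be permuted, labels of weight zero may be dropped, and labels carrying the same operator may be merged. Additivity and consistency together amount to the \emph{strong cq-additivity} introduced in \cite{Mosonyi}; see Remark \ref{rem:cq} for the precise statement. Our main result is the following.

\begin{thm}\label{thm:main}
Let $D$ be a consistent family of admissible R\'enyi divergences on finite-dimensional invertible inputs. The following are equivalent.
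\begin{enumerate}
\item[(i)] $D_P(W)=\DL_P(W)$ for every $P$ and $W$.
\item[(ii)] $\lim_{\alpha\nearrow1}D_{\alpha}(\rho\|\sigma)=\DU(\rho\|\sigma)$ for all invertible states $\rho,\sigma$.
\item[(iii)] $\liminf_{\alpha\nearrow1}D_{\alpha}(\rho\|\sigma)\le\DU(\rho\|\sigma)$ for one pair of non-commuting invertible states $\rho,\sigma$.
\item[(iv)] $P\mapsto D_P(W)$ is concave for every $W$.
\item[(v)] $P\mapsto D_P(W)$ is concave for every triple $W=(W_1,W_2,W_3)$.
\end{enumerate}
\end{thm}

Hence, of all the bivariate R\'enyi divergences $(D_\alpha)_{\alpha\in(0,1)}$ on invertible states that tend to the Umegaki relative entropy, exactly one has a consistent admissible multivariate extension, and that extension is unique. Condition (iv) is H\"older's inequality in the classical case. It holds for every family defined by a barycentric formula, with arbitrary centers and cost functions (Corollary \ref{cor:variational}).

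On singular inputs there is a second consistent admissible family that restricts to \eqref{eq:LE}. This is the divergence $\DS$ of \cite{Mosonyi}, recalled in Section \ref{sec:prelim}. The order one condition removes this ambiguity too, if it is imposed at a pure state.

\begin{thm}\label{thm:singular}
Let $D$ be a consistent family of admissible R\'enyi divergences, defined on all finite-dimensional inputs with non-zero positive semi-definite components.
\begin{enumerate}
\item[(a)] If the conditions of Theorem \ref{thm:main} hold on invertible inputs, then $\DL\le D\le\DS$ on all inputs.
\item[(b)] If $\liminf_{\alpha\nearrow1}D_{\alpha}(\rho\|\sigma)\le\DU(\rho\|\sigma)$ for one pure state $\rho$ and one invertible state $\sigma$ not commuting with it, then $D=\DL$ on all inputs.
\end{enumerate}
\end{thm}

Our last result concerns a single divergence, and needs no consistency or symmetry. For two states $\rho,\sigma$ and $x\in\X$, let $B^x$ be the input with $B^x_x:=\sigma$ and $B^x_y:=\rho$ for $y\ne x$. We define the \emph{defect} of $D_P$ as
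\begin{align}\label{eq:defect}
\Delta_{\rho,\sigma}(D_P):=\sum_{x\in\X}D_P(B^x)-\DU(\rho\|\sigma).
\end{align}

\begin{thm}\label{thm:quant}
Let $\rho,\sigma$ be non-commuting invertible states, and let $d\in\bN$, $b\ge1$, $\delta>0$. There exist $K,\ep_0>0$ with the following property. For every finite set $\X$, every probability distribution $P$ on $\X$ with $\max_xP(x)\le\ep_0$, and every admissible $D_P$,
\begin{align*}
\big|D_P(W)-\DL_P(W)\big|\le\delta+K\Delta_{\rho,\sigma}(D_P)
\end{align*}
for all invertible inputs $W$ on $\bC^d$ with $\max_x\norm{\log W_x}\le b$.
\end{thm}

Thus, as the weights become small, any admissible divergences whose defects tend to zero approach the log-Euclidean one.

The proof has two steps. First, tensor powers can be converted to classical inputs and back at the rate \eqref{eq:LE}, provided that each component may be conjugated by its own operator exponentially close to the identity. A divergence that is insensitive to such conjugations is therefore log-Euclidean (Section \ref{sec:stable}). This is a R\'enyi analogue of Matsumoto's characterization of $\DU$ by asymptotic continuity \cite{Matsumoto}; see also \cite{WGE}. Second, a CPTP map can carry out such a conjugation on one component if it has an auxiliary system containing copies of $\sigma$ for that label and copies of $\rho$ for all the others. Measuring the auxiliary system afterwards recovers its Umegaki relative entropy, so the net cost is the defect (Sections \ref{sec:pairs} and \ref{sec:defect}).

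\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite-dimensional. We write $\St(\X)$ for the probability distributions on a non-empty finite set $\X$, and $\St(\hil)$ for the states on $\hil$. The operator norm is $\norm{\cdot}$, and the Schatten norms are $\norm{\cdot}_p$. For a positive semi-definite (PSD) operator $A$, the support projection is $A^0$. The inverse $A^{-1}$ and the logarithm $\logn A$ are taken on the support and are zero elsewhere. Spectral projections are written as $\{A>t\}$, $\{A\le t\}$, and so on. Tensor products and linear maps act componentwise on collections $W=(W_x)_{x\in\X}$. The von Neumann entropy is $H$, the binary entropy is $h$, and $0\cdot\infty:=0$.

For a state $\omega$ and a PSD operator $A$, we have $\DU(\omega\|A):=-H(\omega)-\Tr\omega\logn A$ if $\omega^0\le A^0$, and $\DU(\omega\|A):=+\infty$ otherwise. The minimum in \eqref{eq:LE} defines $\DL_P(W)$ also for singular $W$. Let $S:=\bigwedge_{x\in\supp P}W_x^0$, and let $W_x|_S$ be the largest PSD operator below $W_x$ that is supported in $S$. For $x\in\supp P$ its support projection is $S$. By \cite{Mosonyi},
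\begin{align*}
\DS_P(W)=\DL_P\big((W_x|_S)_{x\in\X}\big),
\end{align*}
and we may take this as the definition. Both $\DL$ and $\DS$ are monotone and strongly cq-additive \cite{MBV,Mosonyi}.

Let $d=\dim\hil$, and let $\mu$ be the distribution of the marginal of a uniformly random pure state on $\hil\otimes\hil$. The states
\begin{align*}
\Omega_n:=\int\omega^{\otimes n}\,d\mu(\omega),\qquad n\in\bN,
\end{align*}
are \emph{universal symmetric states} \cite{CKR,HayashiU}. This means that $\Omega_n$ is permutation-invariant, commutes with every permutation-invariant operator, and satisfies $\tau\le g(n)\Omega_n$ for every permutation-invariant state $\tau$, where $g(n):=(n+1)^{d^2}$. In particular, $\Omega_n$ is invertible. The norm of a permutation-invariant PSD operator $X$ is attained on a permutation-invariant state, whence
\begin{align}\label{eq:norm}
\norm{X}\le g(n)\Tr\Omega_nX.
\end{align}

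\begin{lemma}\label{lemma:tails}
For every $d\in\bN$, $b\ge1$ and $\delta>0$ there is a $c_0>0$ such that the following hold for every $n\in\bN$, every $\omega\in\St(\bC^d)$, and every PSD $A$ with $\omega^0\le A^0$ and $\|\logn A\|\le b$:
\begin{align}
\Tr\omega^{\otimes n}\{\omega^{\otimes n}>e^{-n(H(\omega)-\delta)}\}&\le e^{-c_0n},&
\Tr\omega^{\otimes n}\{A^{\otimes n}<e^{n(\Tr\omega\logn A-\delta)}\}&\le e^{-c_0n},\label{eq:tails1}\\
\Tr\omega^{\otimes n}\{\Omega_n<e^{-n(H(\omega)+\delta)}\}&\le g(n)e^{-c_0n},&
\Tr\omega^{\otimes n}\{A^{\otimes n}>e^{n(\Tr\omega\logn A+\delta)}\}&\le e^{-c_0n}.\label{eq:tails2}
\end{align}
\end{lemma}
\begin{proof}
The two bounds on the right are Hoeffding's inequality \cite{Hoeffding}, and hold if $c_0\le\delta^2/(2b^2)$. By Dini's theorem there is an $s\in(0,1)$ such that the R\'enyi entropies of orders $1\pm s$ differ from $H$ by at most $\delta/2$ on all of $\St(\bC^d)$. By Markov's inequality, the two traces on the left are at most
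\begin{align*}
e^{ns(H(\omega)-\delta)}(\Tr\omega^{1+s})^n
\quad\text{and}\quad
e^{-ns(H(\omega)+\delta)}\Tr\omega^{\otimes n}\Omega_n^{-s}\le g(n)e^{-ns(H(\omega)+\delta)}(\Tr\omega^{1-s})^n,
\end{align*}
respectively. Thus they satisfy the stated bounds if $c_0\le s\delta/2$.
\end{proof}

We will also use the quantum Stein's lemma with exponentially small type I error \cite{HayashiH,ANSV}. For states $\rho,\sigma$ with $\sigma$ invertible, and for $\eta>0$, there exist $c_1>0$ and projections $A_n$ such that, for all large $n$,
\begin{align}\label{eq:Stein}
\Tr\rho^{\otimes n}(I-A_n)\le e^{-c_1n},\qquad\Tr\sigma^{\otimes n}A_n\le e^{-n(\DU(\rho\|\sigma)-\eta)}.
\end{align}

\section{Characterization of the log-Euclidean R\'enyi divergence}

\subsection{Multivariate quantum R\'enyi divergences}

We treat two settings in parallel. In the \emph{invertible setting}, an \emph{input} is a collection $W=(W_x)_{x\in\X}$ of positive definite operators on some Hilbert space, and divergences are real-valued. In the \emph{singular setting}, the $W_x$ are arbitrary non-zero PSD operators, and divergences take values in $\bR\cup\{+\infty\}$.

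\begin{definition}
Let $P\in\St(\X)$. A function $D_P$ on inputs is an \emph{admissible R\'enyi divergence} if it has the following properties.
\begin{itemize}
\item \emph{Classical reduction:} if all $W_x$ are diagonal in one orthonormal basis, then $D_P(W)$ is given by \eqref{eq:classical}.
\item \emph{Additivity:} $D_P(V\otimes W)=D_P(V)+D_P(W)$ for all inputs $V,W$.
\item \emph{Monotonicity:} $D_P(\Phi(W))\le D_P(W)$ whenever $\Phi$ is CPTP and both $W$ and $\Phi(W)$ are inputs.
\end{itemize}
\end{definition}

We write $\mathbf 1$ for the input on $\bC$ with all components equal to $1$, so that $D_P(\mathbf 1)=0$.

\begin{rem}\label{rem:cq}
A family is strongly cq-additive \cite{Mosonyi} if
\begin{align*}
D_P\big((V_x\otimes W_y)_{(x,y)\in\X\times\Y}\big)=D_{P^{(1)}}(V)+D_{P^{(2)}}(W)
\end{align*}
for every $P\in\St(\X\times\Y)$ with marginals $P^{(1)},P^{(2)}$. Additivity and consistency imply this, by applying \eqref{eq:consistent} to the coordinate projections. Conversely, let a strongly cq-additive family with classical reduction satisfy \eqref{eq:consistent} for injective $f$, which only says that the names of the labels and the labels of weight zero are irrelevant. Then the injection $x\mapsto(x,x)$ gives additivity. The injection $y\mapsto(f(y),y)$, with second factor $\mathbf 1$, gives \eqref{eq:consistent} for every $f$.
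\end{rem}

Most of our uses of the axioms go through the next lemma. An \emph{instrument} is a finite collection of completely positive maps whose sum is trace-preserving.

\begin{lemma}\label{lemma:dom}
Let $D_P$ be admissible, let $V,W$ be inputs, and let $(\Phi_i)_i$ be an instrument. If $\Phi_i(V_x)\le\lambda_x(i)W_x$ for all $i,x$, with numbers $\lambda_x(i)>0$, then
\begin{align*}
D_P(W)\le D_P(V)+\log\sum_i\prod_{x\in\X}\lambda_x(i)^{P(x)}.
\end{align*}
\end{lemma}
\begin{proof}
It is enough to show that $D_P(W)\le D_P(V)$ whenever $\Phi(V_x)\le W_x$, $x\in\X$, for a CPTP map $\Phi$. The lemma then follows by applying this to $\sum_i\Phi_i(\cdot)\otimes\pr{i}$ and to the input $W\otimes\lambda$.

Let $s>1$ and $R_x:=sW_x-\Phi(V_x)$, so that $R$ is an input. Put
\begin{align*}
R'_x:=R_x-\frac{\eta}{1+\eta|\X|}\sum_yR_y,\qquad\text{so that}\qquad R_x=R_x'+\eta\sum_yR'_y.
\end{align*}
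In the invertible setting we choose $\eta>0$ so small that $R'$ is an input. In the singular setting we choose $\eta=0$. Define a classical input $c$ with outcomes in $\{*\}\sqcup\X$ by
\begin{align*}
c_x(*):=1,\qquad c_x(y):=(\delta_{x,y}+\eta)\frac{\Tr R'_y}{\Tr V_x}.
\end{align*}
Then $D_P(c)\le0$. Consider the CPTP map that reads the outcome, applies $\Phi$ if it is $*$, and prepares $R'_y/\Tr R'_y$ if it is $y$. It takes $V\otimes c$ to $sW$. Hence $D_P(W)-\log s\le D_P(V)$, and we let $s\searrow1$.
\end{proof}

Taking $V=\mathbf 1$, we see that for any state $\tau$,
\begin{align}\label{eq:prep}
\tau\le\lambda_xW_x,\ x\in\X\qquad\Longrightarrow\qquad D_P(W)\le\sum_xP(x)\log\lambda_x.
\end{align}
In particular, $D_P$ is finite on invertible inputs also in the singular setting. For states $\rho,\sigma$ with $\sigma$ invertible, \eqref{eq:prep} and monotonicity under the trace give
\begin{align}\label{eq:crude}
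0\le D_{(1-p,p)}(\rho,\sigma)\le p\log\norm{\sigma^{-1}}.
\end{align}

\subsection{Stable divergences}\label{sec:stable}

\begin{definition}
Let $L,c>0$. An \emph{$(L,c)$-perturbation} is a sequence of inputs $V=V^{(n)}$ on Hilbert spaces $\kil_n$, together with operators $R_x=R_x^{(n)}$ on $\kil_n$, such that for all large $n$ and all $x\in\X$,
\begin{align}\label{eq:pert}
V_x\ge e^{-Ln}V_x^0,\qquad\Tr V_x\le e^{Ln},\qquad R_x=V_x^0R_xV_x^0,\qquad\norm{R_x}\le e^{-cn}.
\end{align}
We write $\widetilde V_x:=(I-R_x)V_x(I-R_x)^*$. For $\gamma\in\bR$, we call $D_P$ \emph{$(L,c,\gamma)$-stable} if every $(L,c)$-perturbation satisfies
\begin{align*}
D_P(\widetilde V^{(n)})\le D_P(V^{(n)})+n\gamma+o(n).
\end{align*}
We call $D_P$ \emph{stable} if this holds for all $L,c,\gamma>0$.
\end{definition}

\begin{prop}\label{prop:stable}
For every $d\in\bN$, $b\ge1$ and $\delta>0$ there exist $L,c>0$ with the following property. Let $D_P$ be admissible and $(L,c,\gamma)$-stable, and let $W$ be an input on $\hil=\bC^d$ with $\max_x\|\logn W_x\|\le b$. Then for every state $\omega$ with $\omega^0\le W_x^0$, $x\in\X$,
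\begin{align}\label{eq:upper}
D_P(W)\le\sum_xP(x)\DU(\omega\|W_x)+2\delta+\gamma.
\end{align}
If all $W_x$ are invertible, then also
\begin{align}\label{eq:lower}
D_P(W)\ge\DL_P(W)-4\delta-\gamma.
\end{align}
\end{prop}
\begin{proof}
Take $c_0$ from Lemma \ref{lemma:tails}, and put $c:=c_0/3$ and $L:=2b+2\log d$. Note that whenever $\omega^0\le W_x^0$,
\begin{align}\label{eq:range}
-b-\log d\le\DU(\omega\|W_x)\le b.
\end{align}

\emph{Proof of \eqref{eq:upper}.} Let $\psi\in\hil^{\otimes n}\otimes\hil^{\otimes n}$ be a purification of $\omega^{\otimes n}$, and define
\begin{align*}
\Lambda:=\{\omega^{\otimes n}\le e^{-n(H(\omega)-\delta)}\},\qquad
\Lambda_x:=\{W_x^{\otimes n}\ge e^{n(\Tr\omega\logn W_x-\delta)}\},\qquad
\psi_x:=(\Lambda_x\Lambda\otimes I)\psi.
\end{align*}
By \eqref{eq:tails1}, $\norm{\psi-\psi_x}\le2e^{-c_0n/2}$. The first marginal of $\pr{\psi_x}$ is
\begin{align*}
\Lambda_x\Lambda\,\omega^{\otimes n}\Lambda\Lambda_x\le e^{-n(H(\omega)-\delta)}\Lambda_x\le e^{n(\DU(\omega\|W_x)+2\delta)}W_x^{\otimes n}.
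\end{align*}
Both $\psi$ and $\psi_x$ lie in the range of $\Pi_x:=(W_x^0)^{\otimes n}\otimes I$. Hence
\begin{align*}
V_x:=\pr{\psi}+e^{-Ln}\Pi_x,\qquad R_x:=\diad{\psi-\psi_x}{\psi}
\end{align*}
is an $(L,c)$-perturbation. By \eqref{eq:prep}, $D_P(V)\le0$.

For large $n$ we have $\widetilde V_x\le\pr{\psi_x}+4e^{-Ln}\Pi_x$. The first marginal of $\Pi_x$ is at most $d^ne^{bn}W_x^{\otimes n}$. By \eqref{eq:range} and the choice of $L$, the first marginal of $\widetilde V_x$ is therefore at most $5e^{n(\DU(\omega\|W_x)+2\delta)}W_x^{\otimes n}$. Lemma \ref{lemma:dom} gives
\begin{align*}
nD_P(W)\le D_P(\widetilde V)+n\sum_xP(x)\DU(\omega\|W_x)+2n\delta+\log5.
\end{align*}
Since $D_P(\widetilde V)\le n\gamma+o(n)$, this proves \eqref{eq:upper}.

\emph{Proof of \eqref{eq:lower}.} Partition $\St(\hil)$ into non-empty Borel sets $\mathcal C_1,\ldots,\mathcal C_k$ such that $|H(\omega)-H(\omega')|\le\delta$ and $\norm{\omega-\omega'}_1\le\delta/b$ for $\omega,\omega'$ in the same set. Choose $\omega_i\in\mathcal C_i$, and put
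\begin{align*}
Q_i:=\Omega_n^{-1}\int_{\mathcal C_i}\omega^{\otimes n}\,d\mu(\omega),\qquad
T_{i,x}:=\{\Omega_n\ge e^{-n(H(\omega_i)+2\delta)}\}\,\{W_x^{\otimes n}\le e^{n(\Tr\omega_i\log W_x+2\delta)}\}.
\end{align*}
The $Q_i$ are PSD and sum to $I$; this is a coarse-grained version of the pretty good measurement used for tomography in \cite{HHJWY}. The two factors of $T_{i,x}$ commute, so $T_{i,x}$ is a projection. The first factor has rank at most $e^{n(H(\omega_i)+2\delta)}$, whence
\begin{align}\label{eq:test}
\Tr T_{i,x}W_x^{\otimes n}\le e^{-n(\DU(\omega_i\|W_x)-4\delta)}.
\end{align}
By \eqref{eq:tails2}, $\Tr\omega^{\otimes n}(I-T_{i,x})\le2g(n)e^{-c_0n}$ for $\omega\in\mathcal C_i$.

Consider the isometry $M:=\sum_iQ_i^{1/2}\otimes|i\rangle$ from $\hil^{\otimes n}$ to $\hil^{\otimes n}\otimes\bC^k$, and the operators $M_x:=\sum_iQ_i^{1/2}T_{i,x}\otimes|i\rangle$. By \eqref{eq:norm},
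\begin{align*}
\norm{M-M_x}^2\le\sum_i\big\|Q_i^{1/2}(I-T_{i,x})Q_i^{1/2}\big\|
\le g(n)\sum_i\int_{\mathcal C_i}\Tr\omega^{\otimes n}(I-T_{i,x})\,d\mu(\omega)\le2g(n)^2e^{-c_0n}.
\end{align*}
Thus
\begin{align*}
V_x:=MW_x^{\otimes n}M^*+e^{-Ln}I,\qquad R_x:=(M-M_x)M^*
\end{align*}
is an $(L,c)$-perturbation. By Lemma \ref{lemma:dom}, $D_P(V)\le nD_P(W)$.

Since $(I-R_x)M=M_x$, we have $\widetilde V_x\le M_xW_x^{\otimes n}M_x^*+4e^{-Ln}I$ for large $n$. Now \eqref{eq:test} and \eqref{eq:range} yield
\begin{align*}
\Tr\widetilde V_x(I\otimes\pr{i})\le5e^{-n(\DU(\omega_i\|W_x)-4\delta)}.
\end{align*}
Apply Lemma \ref{lemma:dom} to the measurement of $i$, with target $\mathbf 1$. Since $\sum_xP(x)\DU(\omega_i\|W_x)\ge\DL_P(W)$ for every $i$, we get
\begin{align*}
n(\DL_P(W)-4\delta)-\log(5k)\le D_P(\widetilde V)\le nD_P(W)+n\gamma+o(n).
\end{align*}
This proves \eqref{eq:lower}.
\end{proof}

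\subsection{Non-commuting pairs}\label{sec:pairs}

In this section, $\rho$ and $\sigma$ are non-commuting states on $\hil$, and $\sigma$ is invertible. For an operator $X$ on $\hil^{\otimes m}$ we write
\begin{align*}
\norm{X}_{\rho}:=\big\|X(\rho^{\otimes m})^{1/2}\big\|_2,\qquad
\norm{X}_{\sigma}:=\big\|X(\sigma^{\otimes m})^{1/2}\big\|_2,\qquad
\Gamma(X):=(\sigma^{\otimes m})^{-1/2}X(\sigma^{\otimes m})^{1/2}.
\end{align*}
All three are multiplicative under tensor products, and $\norm{AX}_\sigma\le\norm{A}_\sigma\norm{\Gamma(X)}$.

Many copies of $\rho$ are almost invariant under a shift of the energy $-\log\sigma$. This is the mechanism of a coherence reservoir, as in \AA berg's work \cite{Aberg}. We need it in the following form.

\begin{lemma}\label{lemma:shift}
For every $\ep>0$ there exist $K\in\bN$ and a contraction $E$ on $\hil^{\otimes K}$ such that $\norm{I-E}_\rho\le\ep$ and $\norm{\Gamma(E)}\le\ep$.
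\end{lemma}
\begin{proof}
Since $\rho$ and $\sigma$ do not commute, $\sigma$ has eigenvectors $u,w$ with eigenvalues $s_u>s_w$ such that $\inner{w}{\rho u}\ne0$. Choose $\ell\in\bN$ with $\theta:=(s_w/s_u)^{\ell/2}\le\ep$, and put $f:=\big(\diad{u}{w}/\inner{w}{\rho u}\big)^{\otimes\ell}$. Then $\Tr\rho^{\otimes\ell}f=1$ and $\Gamma(f)=\theta f$.

On $(\hil^{\otimes\ell})^{\otimes j}$, let $F$ be the average of the $j$ copies of $f$ that act on the individual factors. Computing the variance of this average gives
\begin{align*}
\norm{I-F}_\rho\le\norm{f}/\sqrt j,\qquad\norm{I-F^*}_\rho\le\norm{f}/\sqrt j.
\end{align*}
We have $\Gamma(F)=\theta F$ and $\Gamma(F^*)=\theta^{-1}F^*$, so $|F|=(F^*F)^{1/2}$ commutes with $\sigma^{\otimes\ell j}$. Hence the partial isometry $E:=F|F|^{-1}$ satisfies $\Gamma(E)=\theta E$.

Finally, $I-E=(I-F)-E(I-|F|)$, and
\begin{align*}
\norm{I-|F|}_\rho\le\norm{I-F^*F}_\rho\le\norm{I-F^*}_\rho+\norm{f}\norm{I-F}_\rho.
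\end{align*}
Thus $\norm{I-E}_\rho\le\ep$ for large $j$, and we take $K:=\ell j$.
\end{proof}

Next we make both errors decay at any prescribed exponential rate, while the norm grows at an arbitrarily small rate.

\begin{lemma}\label{lemma:filter}
For all $a,C>0$ there is a $K\in\bN$ with the following property. For every $\eta>0$ there is a $c_1>0$ such that, for all large $n$, there exist a projection $A$ and an operator $Z$ on $\hil^{\otimes Kn}$ with
\begin{gather}
\norm{I-A}_\rho^2\le e^{-c_1n},\qquad\norm{A}_\sigma^2\le\beta_n:=e^{-n(K\DU(\rho\|\sigma)-\eta)},\label{eq:filter1}\\
\norm{Z}\le e^{an},\qquad\norm{Z}_\rho\le e^{-Cn},\qquad\norm{A(I+Z)}_\sigma^2\le e^{-2Cn}\beta_n.\label{eq:filter2}
\end{gather}
If $\rho$ is pure, then we can also achieve $\norm{Z}_\rho=0$.
\end{lemma}
\begin{proof}
Choose $\lambda\in(0,1/2)$ with $a':=h(\lambda)+\lambda\log2<a$, and then $\ep\in(0,1)$ with $4\ep^{\lambda}<e^{-C}$. Take $K$ and $E$ from Lemma \ref{lemma:shift}. For $J\subseteq\{1,\ldots,n\}$, let $E_J$ be the $n$-fold tensor product with factor $I-E$ at the positions in $J$ and factor $E$ elsewhere. Then $\sum_JE_J=I$. Define
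\begin{align*}
G:=\sum_{|J|\le\lambda n}E_J.
\end{align*}
This sum has at most $e^{nh(\lambda)}$ terms. We have $\norm{E_J}\le2^{|J|}$, $\norm{E_J}_\rho\le\ep^{|J|}$ and $\norm{\Gamma(E_J)}\le2^{|J|}\ep^{n-|J|}$. Therefore
\begin{align}\label{eq:G}
\norm{G}\le e^{a'n},\qquad\norm{I-G}_\rho\le(2\ep^{\lambda})^n,\qquad\norm{\Gamma(G)}\le(4\ep^{\lambda})^n.
\end{align}
Applying \eqref{eq:Stein} to $\rho^{\otimes K}$ and $\sigma^{\otimes K}$ gives a projection $A$ satisfying \eqref{eq:filter1}. By \eqref{eq:G}, $Z:=G-I$ satisfies \eqref{eq:filter2} for large $n$.

Assume now that $\rho^{\otimes Kn}=\pr{\psi}$. Put $\phi_0:=A\psi/\norm{A\psi}^2$, and replace $A$ by the projection onto $\bC\phi_0$. This preserves \eqref{eq:filter1}. We have $\inner{\psi}{\phi_0}=1$ and $\norm{\phi_0}\to1$, so $z:=\inner{G\psi}{\phi_0}\to1$. Define
\begin{align*}
\phi_1:=G^*\phi_0/z,\qquad Z:=\diad{\psi}{\phi_1-\phi_0}.
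\end{align*}
Then $\inner{\psi}{\phi_1}=1$, whence $Z\psi=0$. Moreover, $(I+Z)^*\phi_0=\phi_1$, that is, $A(I+Z)=AG/\bar z$. Thus \eqref{eq:filter2} again follows from \eqref{eq:G} for large $n$.
\end{proof}

\subsection{Stability from the relative entropy}\label{sec:defect}

In this section, $\rho$ and $\sigma$ are non-commuting states and $\sigma$ is invertible. We assume that \emph{$\rho$ is invertible in the invertible setting, and pure in the singular setting}.

We first complete an operator close to the identity to a family of Kraus operators. It is essential that each of them differs from a scalar by an operator having $Y$ as a right factor.

\begin{lemma}\label{lemma:kraus}
Let $q\in(0,1)$ and $\norm{Y}\le q^2$. There exist operators $X$ and $\Theta$ with $\norm{X}\le1/q$ and $0\le\Theta\le(2/q)I$, such that
\begin{align*}
N_0:=\sqrt{1-q}\,(I+Y),\qquad N_1:=\sqrt q\,(I-XY),\qquad N_2:=\Theta^{1/2}Y
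\end{align*}
satisfy $\sum_iN_i^*N_i=I$. Every projection that commutes with $Y$ commutes with all the $N_i$.
\end{lemma}
\begin{proof}
Put $X:=\frac{1-q}{q}I+q^{-2}Y^*$ and $\Theta:=(2/q-1+q)I-qX^*X$. The bound on $X$ is immediate, and it implies the bounds on $\Theta$. Since
\begin{align*}
q(XY+Y^*X^*)=(1-q)(Y+Y^*)+\frac2qY^*Y,
\end{align*}
we get $N_0^*N_0+N_1^*N_1=I-Y^*\Theta Y$. The last assertion is clear from the construction.
\end{proof}

\begin{prop}\label{prop:defect}
For all $L,c>0$ there is a $K\in\bN$, and for every $\eta>0$ there is an $\ep_0>0$, with the following property. For every $\X$ and every $P\in\St(\X)$ with $\max_xP(x)\le\ep_0$, every admissible $D_P$ is $(L,c,\gamma)$-stable with
\begin{align*}
\gamma=K\Delta_{\rho,\sigma}(D_P)+\eta.
\end{align*}
\end{prop}
\begin{proof}
Let $L':=L+1$. Apply Lemma \ref{lemma:filter} with $a:=c/2$ and $C:=L'+c$ to obtain $K,c_1,A,Z$. Put
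\begin{align*}
q:=e^{-cn/4},\qquad c_2:=\min\{c_1,c/4\},\qquad\ep_0:=\frac{c_2}{c_2+2L'+K\DU(\rho\|\sigma)}.
\end{align*}
Consider an $(L,c)$-perturbation and a large $n$. We pass from $V$ to $\widetilde V$ by changing one component at a time. By \eqref{eq:pert}, $\widetilde V_y$ has the same support as $V_y$, and every intermediate input $U$ satisfies
\begin{align}\label{eq:cond}
V_y^0\le e^{L'n}U_y,\qquad\Tr U_y\le e^{L'n},\qquad y\in\X.
\end{align}
Let $U$ and $U'$ be consecutive inputs, so that $U_x=V_x$ and $U'_x=\widetilde V_x$ for some $x$, while $U'_y=U_y$ for $y\ne x$.

The operator $Y:=R_x\otimes Z$ on $\kil_n\otimes\hil^{\otimes Kn}$ has norm at most $q^2$. Take $N_0,N_1,N_2$ from Lemma \ref{lemma:kraus}. Define an instrument $(\Phi_0,\Phi_1)$ as follows. The map $\Phi_0$ has the single Kraus operator $(I\otimes A)N_0$. The map $\Phi_1$ has the Kraus operators $(I\otimes(I-A))N_0$, $N_1$ and $N_2$. Both are followed by the partial trace over $\hil^{\otimes Kn}$. We apply this instrument to the input $U\otimes(B^x)^{\otimes Kn}$, and use repeatedly that
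\begin{align}\label{eq:two}
(S_1+S_2)\tau(S_1+S_2)^*\le2S_1\tau S_1^*+2S_2\tau S_2^*,\qquad\tau\ge0.
\end{align}

\emph{The components $y\ne x$.} Let $\tau_y:=U_y\otimes\rho^{\otimes Kn}$, and
\begin{align*}
\zeta:=\Tr Y\tau_yY^*\le e^{L'n}\norm{Z}_\rho^2.
\end{align*}
We have $\zeta I\le q^2U_y$. In the invertible setting this follows from \eqref{eq:filter2} and \eqref{eq:cond}, since $V_y^0=I$. In the singular setting it holds because $\zeta=0$. Use \eqref{eq:two} to separate the scalar parts of $N_0$ and $N_1$ from the parts containing $Y$. After the partial trace, bound each term containing $Y$ by its trace times $I$. This gives
\begin{align}
\Phi_0(\tau_y)&\le2U_y+2\zeta I\le4U'_y,\label{eq:y0}\\
\Phi_1(\tau_y)&\le2(e^{-c_1n}+q)U_y+(2+2/q+2/q)\zeta I\le10e^{-c_2n}U'_y.\label{eq:y1}
\end{align}

\emph{The component $x$.} Let $\tau_x:=V_x\otimes\sigma^{\otimes Kn}$. Here we use the decomposition
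\begin{align*}
I+Y=(I-R_x)\otimes I+R_x\otimes(I+Z).
\end{align*}
By \eqref{eq:pert} and \eqref{eq:cond}, $R_xV_xR_x^*\le e^{L'n}V_x^0\le e^{2L'n}\widetilde V_x$. Hence \eqref{eq:two}, \eqref{eq:filter1} and \eqref{eq:filter2} give
\begin{align}\label{eq:x0}
\Phi_0(\tau_x)\le2\beta_n\widetilde V_x+2e^{-2Cn}\beta_nR_xV_xR_x^*\le4\beta_nU'_x.
\end{align}
All the Kraus operators commute with $V_x^0\otimes I$. Thus $\Phi_1(\tau_x)$ is supported in $V_x^0$, and its trace is at most $e^{L'n}$. Therefore
\begin{align}\label{eq:x1}
\Phi_1(\tau_x)\le e^{2L'n}U'_x.
\end{align}

Now apply Lemma \ref{lemma:dom} with the coefficients in \eqref{eq:y0}--\eqref{eq:x1}. With $p:=P(x)$, the sum inside the logarithm is at most
\begin{align*}
4\beta_n^p+10e^{-n(c_2(1-p)-2L'p)}\le14\beta_n^p,
\end{align*}
because $p\le\ep_0$ means that $c_2(1-p)-2L'p\ge pK\DU(\rho\|\sigma)$. By additivity, we obtain
\begin{align*}
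D_P(U')\le D_P(U)+nKD_P(B^x)-nP(x)\big(K\DU(\rho\|\sigma)-\eta\big)+\log14.
\end{align*}
Chaining these inequalities over $x\in\X$ yields $D_P(\widetilde V)\le D_P(V)+n\gamma+|\X|\log14$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Take $L,c$ from Proposition \ref{prop:stable} with $\delta/5$ in place of $\delta$. Then take $K,\ep_0$ from Proposition \ref{prop:defect} with $\eta=\delta/5$. The assertion follows from \eqref{eq:lower} and from \eqref{eq:upper}, minimized over $\omega$.
\end{proof}

For a consistent family, the weights can always be made small by splitting the labels.

\begin{cor}\label{cor:stable}
Let $D$ be a consistent family of admissible R\'enyi divergences, and assume that $\liminf_{\alpha\nearrow1}D_\alpha(\rho\|\sigma)\le\DU(\rho\|\sigma)$. Then every $D_P$ is stable.
\end{cor}
\begin{proof}
Let $P\in\St(\X)$ and $L,c,\gamma>0$. Take $K,\ep_0$ from Proposition \ref{prop:defect} with $\eta=\gamma/2$. For $0<\ep\le\ep_0$, split each $x\in\X$ into $\lfloor P(x)/\ep\rfloor$ labels of weight $\ep$ and one label of weight less than $\ep$. This gives $P'\in\St(\Y)$ and $f:\Y\to\X$ with $P'\circ f^{-1}=P$.

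By consistency, $D_{P'}(B^y)=D_{(1-P'(y),P'(y))}(\rho,\sigma)$. There are at most $1/\ep$ labels of weight $\ep$, so \eqref{eq:crude} yields
\begin{align*}
\Delta_{\rho,\sigma}(D_{P'})\le D_{1-\ep}(\rho\|\sigma)-\DU(\rho\|\sigma)+|\X|\,\ep\log\norm{\sigma^{-1}}.
\end{align*}
By assumption, we can choose $\ep$ so that the right-hand side is at most $\gamma/(2K)$. Then $D_{P'}$ is $(L,c,\gamma)$-stable. Composition with $f$ turns an $(L,c)$-perturbation indexed by $\X$ into one indexed by $\Y$, with the same divergences. Hence $D_P$ is $(L,c,\gamma)$-stable.
\end{proof}

Differentiating \eqref{eq:LE} in the weights shows that $\lim_{\alpha\nearrow1}\DL_\alpha=\DU$ on invertible states. Thus Corollary \ref{cor:stable} applies to $\DL$ itself. Together with Proposition \ref{prop:stable}, this gives a characterization at every fixed weight, including the bivariate case.

\begin{cor}\label{cor:fixed}
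Let $P\in\St(\X)$. An admissible $D_P$ on invertible inputs equals $\DL_P$ if and only if it is stable.
\end{cor}

\subsection{Concavity in the weights}

We now show that concavity implies the order one condition. The proof uses a reference operator that is tilted only slightly towards the optimal center, an idea adapted from the tilted universal symmetric states of \cite{Mosonyi}.

\begin{prop}\label{prop:concave}
Let $D$ be a consistent family of admissible R\'enyi divergences that satisfies (v) of Theorem \ref{thm:main}. Then $D_P(W)\le\DL_P(W)$ for every $P\in\St(\{1,2\})$ and every invertible pair $W=(W_1,W_2)$ on $\bC^2$.
\end{prop}
\begin{proof}
Let $a_1\ge a_2$ be the eigenvalues of $\sum_xP(x)\log W_x$, and let $v$ be a unit eigenvector for $a_1$. For an operator $X$ on $\bC^2$, let $\pi_r(X)$ be the restriction of $X^{\otimes r}$ to the symmetric subspace $\kil$, which has dimension $r+1$. The map $\pi_r$ preserves products and adjoints, and $\norm{\pi_r(X)}=\norm{X}^r$. We first prove that
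\begin{align}\label{eq:sym}
\limsup_{r\to\infty}\frac1rD_P(\pi_r(W))\le-a_1.
\end{align}

Let $t,\ep\in(0,1)$ and $u:=\pr{v}+t(I-\pr{v})$. On $\{0,1,2\}$ consider the weights $P_\ep:=(1-\ep,\ep P(1),\ep P(2))$ and the inputs
\begin{align*}
U:=\big(\pi_r(u),\pi_r(W_1),\pi_r(W_2)\big),\qquad
U':=\big(\pi_r(u)^{\mathsf T},\pi_r(W_1^{-1})^{\mathsf T},\pi_r(W_2^{-1})^{\mathsf T}\big),
\end{align*}
where the transpose is taken in a fixed orthonormal basis of $\kil$. Identify $\kil\otimes\kil$ with the Hilbert--Schmidt operators on $\kil$, so that $X\otimes Y^{\mathsf T}$ acts as $\xi\mapsto X\xi Y$. Let $\xi:=\pi_r(u)/\norm{\pi_r(u)}_2$. Since $\norm{\pi_r(u)}_2\ge1$, we have
\begin{align*}
\big\|(U_0\otimes U_0')^{-1/2}\xi\big\|^2&\le r+1,\\
\big\|(U_x\otimes U_x')^{-1/2}\xi\big\|^2&\le\big\|\pi_r(W_x^{-1/2}uW_x^{1/2})\big\|_2^2\le(r+1)e^{r\kappa(t)},\qquad x=1,2.
\end{align*}
Here $\kappa(t):=2\max_x\log\|W_x^{-1/2}uW_x^{1/2}\|$, which tends to $0$ as $t\nearrow1$. Every positive definite $X$ on $\kil\otimes\kil$ satisfies $\pr{\xi}\le\|X^{-1/2}\xi\|^2X$. Hence additivity and \eqref{eq:prep} give
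\begin{align}\label{eq:sum}
D_{P_\ep}(U)+D_{P_\ep}(U')\le\log(r+1)+\ep r\kappa(t).
\end{align}

We bound the two terms from below using two decompositions of $P_\ep$. First, $P_\ep$ is a mixture of the point mass at $0$ and $P$. By concavity, consistency, and $\Tr\pi_r(u)\le r+1$,
\begin{align}\label{eq:first}
D_{P_\ep}(U)\ge\ep D_P(\pi_r(W))-\log(r+1).
\end{align}
Second, $P_\ep$ is a mixture of weights supported on $\{0,1\}$ and on $\{0,2\}$, whence
\begin{align*}
D_{P_\ep}(U')\ge\sum_xP(x)D_{(1-\ep,\ep)}(U_0',U_x').
\end{align*}
Let $s:=\ep/(1-\ep)$. Measuring in an orthonormal eigenbasis $(e_i)$ of $U_x'$ shows that
\begin{align*}
e^{-D_{(1-\ep,\ep)}(U_0',U_x')}\le\sum_i\inner{e_i}{(U_x')^{s/2}U_0'(U_x')^{s/2}e_i}^{1-\ep}
\le(r+1)\big\|W_x^{-s/2}uW_x^{-s/2}\big\|^{r(1-\ep)}.
\end{align*}
The largest eigenvalue of $u$ is $1$, and it is simple with eigenvector $v$. For fixed $t$, first-order perturbation theory therefore gives
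\begin{align*}
\log\big\|W_x^{-s/2}uW_x^{-s/2}\big\|=-s\inner{v}{(\log W_x)v}+O(\ep^2).
\end{align*}
It follows that
\begin{align}\label{eq:second}
D_{P_\ep}(U')\ge r\big(\ep a_1-O(\ep^2)\big)-\log(r+1),
\end{align}
where the $O(\ep^2)$ term does not depend on $r$. Insert \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:sum}, and divide by $\ep r$. Letting $r\to\infty$, then $\ep\searrow0$, and then $t\nearrow1$ proves \eqref{eq:sym}.

By Schur--Weyl duality, for $1\le k<n/2$ the operators $W_x^{\otimes n}$ have a common reducing subspace on which they act as
\begin{align*}
(\det W_x)^k\,\pi_{n-2k}(W_x)\otimes I_m,\qquad m=\binom nk-\binom n{k-1}\ge\frac{1}{n+1}\binom nk.
\end{align*}
Applying Lemma \ref{lemma:dom} to the embedding of this subspace, we get
\begin{align*}
nD_P(W)\le D_P(\pi_{n-2k}(W))-k(a_1+a_2)-\log m.
\end{align*}
Take $k=\lfloor\lambda n\rfloor$ with $\lambda\in(0,1/2)$, and let $n\to\infty$. By \eqref{eq:sym},
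\begin{align*}
D_P(W)\le-h(\lambda)-(1-\lambda)a_1-\lambda a_2.
\end{align*}
The infimum of the right-hand side over $\lambda\in(0,1/2)$ is $-\log(e^{a_1}+e^{a_2})=\DL_P(W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The implication (i)$\Rightarrow$(ii) was noted before Corollary \ref{cor:fixed}. By \eqref{eq:LE}, $\DL_P(W)$ is a minimum of affine functions of $P$, which gives (i)$\Rightarrow$(iv). The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(v) are trivial. If (v) holds, then Proposition \ref{prop:concave} gives (iii) for any non-commuting pair of invertible qubit states. Finally, if (iii) holds, then every $D_P$ is stable by Corollary \ref{cor:stable}, and (i) follows from Corollary \ref{cor:fixed}.
\end{proof}

\begin{cor}\label{cor:variational}
For every $\hil$, let $\mathcal F_{\hil}$ be an arbitrary set of functions from the positive definite operators on $\hil$ to $\bR\cup\{+\infty\}$. For invertible inputs on $\hil$, define
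\begin{align*}
D_P(W):=\inf_{f\in\mathcal F_{\hil}}\sum_xP(x)f(W_x).
\end{align*}
If $D_P$ is an admissible R\'enyi divergence for every $P$, then $D=\DL$.
\end{cor}
\begin{proof}
Such a family is consistent and concave in the weights.
\end{proof}

The barycentric divergences of \cite{MBV} generated by one relative entropy $D^q$ correspond to the functions $f=D^q(\omega\|\cdot)$, $\omega\in\St(\hil)$. For these, with $D^q$ monotone, \cite{Mosonyi} reaches the same conclusion from additivity on tensor powers alone. Corollary \ref{cor:variational} assumes full additivity, but nothing about the cost functions.

\begin{rem}
The following examples show the role of the hypotheses in Theorem \ref{thm:main}.
\begin{itemize}
\item The weighted Karcher mean $G_P(W)$ is the unique positive definite solution $X$ of the equation $\sum_xP(x)\log(X^{-1/2}W_xX^{-1/2})=0$. The family $-\log\Tr G_P(W)$ is consistent and admissible \cite{LimPalfia,Mosonyi}. In two variables it is the maximal R\'enyi divergence, which is concave in the weights and differs from $\DL$. Hence (i)--(v) are not automatic, and triples cannot be replaced by pairs in (v).
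\item Use the Petz-type divergence when $|\X|=2$, and $\DL$ otherwise. All members of this family are admissible, and (ii) and (iv) hold. Hence consistency cannot be dropped.
\item The regularized measured multivariate R\'enyi divergence is consistent, monotone, and additive on tensor powers. In two variables it is the sandwiched divergence for $\alpha\ge1/2$ \cite{HT}, so (ii) holds. Hence additivity on tensor powers does not suffice.
\end{itemize}
\end{rem}

\begin{rem}
The $(\alpha,z)$-divergences with finite $z$ can be ruled out even at a single order, by a simple separate argument. Let $P=(\alpha,1-\alpha)$ with $\alpha\in(0,1)$, and let invertible pairs $W^{(t)}$ converge to $(\pr{0},\pr{+})$. Each outcome of the two-qubit measurement of Pusey, Barrett and Rudolph \cite{PBR} has probability zero in one of the four products of these two pure states. For a consistent admissible family, monotonicity under this measurement gives
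\begin{align*}
2D_P(W^{(t)})=D_{P\otimes P}\big((W^{(t)}_x\otimes W^{(t)}_y)_{x,y}\big)\longrightarrow+\infty.
\end{align*}
The $(\alpha,z)$-divergences remain bounded along $W^{(t)}$.
\end{rem}

\subsection{Singular inputs}

\begin{proof}[Proof of Theorem \ref{thm:singular}]
By consistency, we may assume that $P$ is strictly positive.

(a) By Lemma \ref{lemma:dom}, for every $\ep>0$,
\begin{align*}
D_P(W)\ge D_P\big((W_x+\ep I)_x\big)=\min_\omega\sum_xP(x)\DU(\omega\|W_x+\ep I).
\end{align*}
The state space is compact and $\DU$ is jointly lower semi-continuous. Hence the lower limit of the right-hand side as $\ep\searrow0$ is at least $\DL_P(W)$.

The upper bound is trivial if $S=\bigwedge_xW_x^0$ is zero. Otherwise, $(W_x|_S)_x$ is an invertible input on the range of $S$, and $W_x|_S\le W_x$. Lemma \ref{lemma:dom}, applied to the embedding of this subspace, gives
\begin{align*}
D_P(W)\le\DL_P\big((W_x|_S)_x\big)=\DS_P(W).
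\end{align*}

(b) By Corollary \ref{cor:stable} in the singular setting, every $D_P$ is stable. Letting $\delta,\gamma\searrow0$ in \eqref{eq:upper} and minimizing over $\omega$ gives $D_P(W)\le\DL_P(W)$ for every input $W$. By \eqref{eq:lower}, equality holds for invertible $W$. The lower bound in (a) then gives equality for every $W$.
\end{proof}

Both bounds in Theorem \ref{thm:singular}(a) are optimal, since $\DL$ and $\DS$ themselves satisfy its assumptions.

\end{document}
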